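# How Linear Must a Weak Learner Be? Sharp Bounds for Boosting Non-Smooth Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting replaces each gradient by the output of a weak learner. Grubb and Bagnell showed that any positive edge suffices for smooth, strongly convex objectives, and gave one weak learner that fails on a non-smooth objective. We ask which weak learners fail, and how badly. For a possibly randomized and discontinuous learner in dimension $d\ge3$, let $1/\rho^*$ be the condition number at which it begins to fail. Let $\nu$ be its angular distance from the nearest linear map. We prove that $c\nu/\ln d\le\rho^*\le C\nu$, with constants depending only on the edge, and that both bounds are attained up to constants. In particular, every learner that is not linear up to scale drives some convex loss to infinity from every starting point. We also show that steepest descent in every non-Euclidean norm diverges in this way, for every fixed momentum parameter.

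## 1. Introduction

Boosting builds an accurate predictor by adding up many crude ones. In the gradient view (Mason et al., 1999; Friedman, 2001), each new term approximates the gradient of the training objective. Grubb and Bagnell (2011) measure this approximation by a cosine, the *edge*. They show that the naive algorithm, which simply follows the approximation, converges on smooth, strongly convex objectives. They also give a non-smooth objective on which it stalls, and they propose two new algorithms in response.

Similar counterexamples have since been found for sign descent (Karimireddy et al., 2019), greedy sparsification (Islamov et al., 2025) and Muon (Parshakova et al., 2026; Lai et al., 2026). Each concerns one particular approximation. Yet some very crude approximations cause no trouble at all. Updating a random coordinate converges on non-smooth problems, while updating the best coordinate does not. The edge therefore cannot be what separates success from failure.

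We show that the deciding property is linearity, and we quantify it. A geometric parameter of the weak learner determines the range of condition numbers it can handle, up to a factor independent of the dimension. This parameter agrees with the distance from linearity up to a factor $\ln d$. The logarithm is necessary: some learners stay a constant distance from every linear map and still handle condition numbers of order $\ln d$.

Sections 2 and 3 set up the function space and the measures of a weak learner. Section 4 states the results, and Section 5 applies them to familiar methods. The appendices contain the proofs.

## 2. $L^2$ Function Space

We work in $V=L^2(\mathcal X,\mathbb R^K,\hat P)$, where $\hat P$ is the empirical distribution on $N$ distinct inputs. This is a Euclidean space of dimension $d=NK$, and **we assume $d\ge3$**. Its unit sphere is $S$. Coordinates always refer to an orthonormal basis.

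For $0<\rho\le1$, an objective $\mathcal R:V\to\mathbb R$ is *$\rho$-sharp* if it is convex and $1$-Lipschitz, attains its minimum, and satisfies
$$\mathcal R[f]-\min\mathcal R\ \ge\ \rho\,\operatorname{dist}(f,\arg\min\mathcal R).$$
Its subgradients at non-optimal points have norms in $[\rho,1]$, so $1/\rho$ serves as a condition number. Every convex piecewise-linear objective that is bounded below is sharp after scaling. Hinge losses for classification, ranking and planning are examples.

## 3. Restricted Gradient Descent

Given a target $g$, a weak learner returns a hypothesis $h$ from a restriction set $\mathcal H$. The naive algorithm then steps along $P(g)=\langle g,h\rangle h/\|h\|^2$. We use only the following properties of this step.

**Definition 1.** A *projection rule with edge $\gamma\in(0,1]$* assigns to each $g\in V$ a random vector $P(g)$, drawn afresh at each call. We require that $\|P(g)\|\le2\|g\|$, that $P(tg)$ has the law of $tP(g)$ for $t>0$, and that the mean $Q(g)=\mathbb EP(g)$ satisfies
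$$\|g-Q(g)\|^2\le(1-\gamma^2)\|g\|^2.$$

Write $q(g)=Q(g)/\|Q(g)\|$ for $g\ne0$. Expanding the square shows that $\|Q(g)\|\ge\gamma^2\|g\|/2$ and
$$\langle g,q(g)\rangle\ge\gamma\qquad(g\in S).\tag{1}$$

> **Algorithm 1: Naive Gradient Projection**
>
> **Given:** $f_0$, step sizes $\eta_t\ge0$, momentum $\beta\in[0,1)$, and $m_{-1}=0$.
>
> **For** $t=0,1,\dots$
> 1. Choose a subgradient $\nabla_t\in\partial\mathcal R[f_t]$.
> 2. Set $m_t=\beta m_{t-1}+(1-\beta)\nabla_t$.
> 3. Set $f_{t+1}=f_t-\eta_tP(m_t)$.

Unless momentum is mentioned, $\beta=0$. This is the algorithm studied by Grubb and Bagnell.

**Definition 2.** The rule *succeeds* on $\mathcal R$ if, for every start, every way of choosing subgradients and every $\delta>0$,
$$\Pr\big(\mathcal R[f_t]\le\min\mathcal R+\delta\text{ for some }t\big)\to1$$
as a constant step size tends to zero. Its *critical sharpness* $\rho^*$ is the supremum of those $\rho$ for which it fails on some $\rho$-sharp objective, or $0$ if there are none.

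We compare $\rho^*$ with two quantities that do not involve running the algorithm.

**Definition 3.** The *nonlinearity* of a rule is
$$\nu=\inf_{A\text{ invertible}}\ \sup_{g\in S}\Big\|q(g)-\frac{Ag}{\|Ag\|}\Big\|.$$
The rule is *linear up to scale* if $q(g)=Ag/\|Ag\|$ for one invertible $A$ and all $g\in S$.

For $u\in S$, let $B_u=\{g\in S:\langle u,q(g)\rangle<0\}$. The *uphill radius* $b$ is the supremum of the radii of balls centered at $0$ that lie in $\operatorname{conv}B_u$ for some $u$, or $0$ if there are none.

Thus $B_u$ consists of the gradients that, on average, move the iterate in direction $u$. The matrix $A$ need not be symmetric.

### 3.1. Relationship to Previous Work

The edge alone gives convergence when $\rho>\sqrt{1-\gamma^2}$, by the classical argument for subgradient errors near sharp minima (see Nedić and Bertsekas, 2010). That condition is the same for all learners with a given edge. Our bounds distinguish among them.

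Boudou et al. (2026) prove a related rigidity theorem: only positively affine gradient aggregation universally preserves monotonicity. Monotonicity is an ingredient of convergence proofs, whereas we characterize convergence itself. The resulting class also differs, since it allows a scale factor that depends on the gradient.

For Muon, Parshakova et al. (2026) prove non-convergence from selected starts for every $\beta$, and from almost every start for $\beta<1/2$. Lai et al. (2026) give a further counterexample covering every $\beta$. We obtain divergence to infinity from every start, for every non-Euclidean norm.

Several of our tools are classical. Appendix A is a quantitative relative of the fundamental theorem of projective geometry and of Blaschke's characterization of ellipsoids, and it uses the doubling argument of Hyers (1941). The logarithm comes from the theory of twisted Hilbert spaces (Enflo, Lindenstrauss and Pisier, 1975; Kalton and Peck, 1979). Lemma 4 belongs to that theory, and our extremal learner is modeled on the Kalton–Peck map.

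## 4. Convergence Analysis

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and **depend only on $\gamma$**. They may change from line to line.

### 4.1. Non-Smooth Convex Optimization

Our hard objectives are maxima of finitely many linear functions. On these, we let Algorithm 1 use the gradient of any active piece.

**Theorem 1.** *Let $0<\rho<b$. There are an objective $\mathcal R[f]=\max_j\langle g_j,f\rangle$ with $\rho\|f\|\le\mathcal R[f]\le\|f\|$, a vector $u\in S$, and numbers $\kappa,p>0$ with the following property. For every start and all nonincreasing step sizes, even adaptively chosen ones,*
$$\mathcal R[f_T]\ \ge\ \rho\Big(\langle u,f_0\rangle+\kappa\sum_{t<T}\eta_t-\eta_0Z\Big)\qquad\text{for all }T.\tag{2}$$
*Here $Z\ge0$ is almost surely finite and $\Pr(Z=0)\ge p$. For a deterministic rule, $Z=0$.*

So the loss tends to infinity whenever $\sum_t\eta_t=\infty$. The proof builds the objective entirely from gradients in one set $B_u$.

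Tie-breaking is not the cause. For a deterministic rule and a fixed schedule, each $f_t-f_0$ has finitely many possible values, so almost every start avoids ties forever.

Up to a constant factor, this construction is the only obstruction.

**Theorem 2.** *If $\rho>Cb$, the rule succeeds on every $\rho$-sharp objective, for every $\beta\in[0,1)$. Consequently*
$$b\le\rho^*\le Cb.$$

Near a kink, the algorithm effectively averages the steps produced by many different subgradients. The proof shows that when $b$ is small, every such average makes an acute angle with some subgradient.

### 4.2. Nearly Linear Weak Learners

Our main result relates this threshold to linearity.

**Theorem 3.** *Every map $q:S\to S$ satisfying (1) has $c\nu/\ln d\le b\le C\nu$. Hence every projection rule satisfies*
$$\boxed{\ \frac{c\,\nu}{\ln d}\ \le\ \rho^*\ \le\ C\,\nu.\ }$$
*A rule succeeds on all Lipschitz convex objectives with bounded sublevel sets if and only if it is linear up to scale.*

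When $b$ is small, preimages of half-spaces under $q$ are nearly half-spaces. We deduce that a suitably scaled inverse of $q$ is nearly additive, with no loss depending on $d$. The dimension enters only in passing from a nearly additive map to a linear one.

Neither bound can be improved.

**Theorem 4.**

*(a) If some $z_0\in S$ has $\|q(g)-z_0\|\ge\theta$ for all $g\in S$, then $\rho^*\ge c\theta$.*

*(b) Let $0<\gamma<1$ and $s=4\ln(1/\gamma)/\ln d$. The rule*
$$P(g)_i=g_i\,\big(|g_i|/\|g\|\big)^{s}$$
*has edge $\gamma$, nonlinearity $\nu\ge c$, and critical sharpness $\rho^*\le C/\ln d$.*

Part (a) applies to every deterministic learner for which $\pm\mathcal H$ misses a cap of directions. For example, remove two opposite open caps of angular radius $\arccos\gamma$ from $S$, and project exactly onto what remains. For fixed $\gamma<1$, both $\rho^*$ and $\nu$ are then of constant order in every dimension.

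The rule in part (b) follows the steepest descent direction of an $\ell_p$ norm with $2-p$ of order $1/\ln d$.

### 4.3. Momentum

With momentum, the learner sees averages of gradients, and these need not point into $B_u$. We can prevent the averaging from helping by giving the pieces of the objective very different slopes. The argument also covers the *normalized* algorithm, which steps along $P(m_t)/\|m_t\|$ and stays put when $m_t=0$.

**Theorem 5.** *Suppose $Q$ is continuous at each point of a dense set $D\subseteq S$, and no invertible $A$ has $q(g)=Ag/\|Ag\|$ throughout $D$. Let $\beta\in[0,1)$. For both Algorithm 1 and its normalized version, there are $\rho>0$ and a maximum of finitely many linear functions $\mathcal R[f]\ge\rho\|f\|$ for which (2) holds, with the same quantifiers as in Theorem 1.*

## 5. Examples

**Coordinate learners.** Grubb and Bagnell's example selects the coordinate of largest magnitude, and stalls on two points. On three points, take the maximum of the linear functions with gradients
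$$(-3,2,2),\quad(2,-3,2),\quad(2,2,-3),\quad(-2,-1,-1).$$
Its unique minimizer is $0$. Each step raises the sum of the coordinates by at least $2\eta_t$, and the objective is at least a third of that sum. The first three vectors appear in a distributed counterexample of Beznosikov et al. (2023).

In dimension two, every $B_u$ for this nonlinear rule lies in a half-plane, so $b=0$. Our comparison of $b$ with $\nu$ therefore needs $d\ge3$.

**Repeated projection.** Grubb and Bagnell's repeated projection algorithm fits a growing number of hypotheses to each gradient. Freeze that number at $k<d$, with a deterministic learner and a finite $\mathcal H$ that has an edge. The steps then lie in finitely many proper subspaces, so the rule is not linear up to scale. It diverges on some objective, however small its projection error is.

**Linear learners.** Linear smoothers with an edge have $\rho^*=0$. So does a rule that samples $h$, independently of $g$, from a distribution whose support spans $V$.

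**Steepest descent.** Given a norm, let $h(g)$ maximize $\langle g,h\rangle$ over its unit ball, and let $\|g\|_*$ be the maximum. Steepest descent with momentum steps along $h(m_t)$ or $\|m_t\|_*h(m_t)$.

**Corollary 6.** *Suppose the norm does not come from an inner product. For either version and every $\beta\in[0,1)$, there is a convex piecewise-linear objective with a unique minimizer on which the loss tends to infinity. This happens from every start and for all nonincreasing steps with $\sum_t\eta_t=\infty$.*

This covers sign descent, $\ell_p$ descent for every $p\ne2$, and Muon with exact polar factors and no weight decay on matrices of size at least $2\times2$.

**Scope.** Our hard objectives couple training examples, as structured losses do. We do not classify learners for pointwise losses alone. Theorem 2 does not quantify how small the step size must be, and the objectives in Theorem 5 may be very badly conditioned.

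## Appendix A. Approximate Linearity

Write $\hat x=x/\|x\|$. Maps from $S$ to $S$ are extended to nonzero vectors through $x\mapsto\hat x$. Two unit vectors are *separated* if each is at distance at least $c$ from the line through the other.

**Lemma 1.** *Let $h:S\to S$ satisfy $\langle x,h(x)\rangle\ge\gamma'>0$. For each $y\in S$ there is $x\in S$ such that $y\in\operatorname{cone}h(U)$ for every neighborhood $U$ of $x$. Any such $x$ has $\langle x,y\rangle\ge\gamma'$.*

*Proof.* Cover $S$ by finitely many open caps of radius $1/n$, with centers $x_i$ and a subordinate partition of unity $\chi_i$. The continuous map $h_n=\sum_i\chi_ih(x_i)$ has $\langle x,h_n(x)\rangle>0$ for large $n$. Its normalization is therefore homotopic to the identity, and hence onto. Take for $x$ a limit point of preimages of $y$.

For the last claim, write $y=\sum_ia_ih(x_i)$ with $a_i\ge0$ and $x_i$ arbitrarily near $x$, and note that $\sum_ia_i\ge1$. ∎

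**Lemma 2.** *Let $E\subseteq V$ be a subspace. Suppose a linear map $B:E\to V$ satisfies $|\langle y,By\rangle|\ge\gamma\|By\|-\delta$ for all unit $y\in E$, where $\delta\ge0$. Then its extreme singular values satisfy $s_{\min}\ge\gamma^2s_{\max}/4-\delta$.*

*Proof.* Assume $s_{\min}<s_{\max}$, and work in the plane of the corresponding right singular vectors. Let $By_1=s_{\max}v$, with $y_1$ and $v$ unit vectors. Choose an orthonormal basis $n,n'$ of the plane with $n\perp v$.

For one choice of sign, $y=\sqrt{1-\gamma^2/4}\,n\pm(\gamma/2)n'$ has $t=|\langle y,y_1\rangle|\ge\gamma/2$. Also $|\langle y,v\rangle|\le\gamma/2$. Thus
$$\gamma s_{\max}t-\delta\le|\langle y,By\rangle|\le\gamma s_{\max}t/2+s_{\min}.\qquad∎$$

**Proposition 3.** *There is $\varepsilon_0=\varepsilon_0(\gamma)>0$ such that the following holds. If $q$ satisfies (1) and $b<\varepsilon\le\varepsilon_0$, there is $\Phi:V\to V$ with $\Phi(tz)=t\Phi(z)$ for all real $t$, and:*

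*(a) $\|\Phi(z)\|\le C\|z\|$ and $\langle z,\Phi(z)\rangle\ge c\|z\|^2$;*

*(b) $\|\Phi(\sum_iz_i)-\sum_i\Phi(z_i)\|\le C\varepsilon\sum_i\|z_i\|$ for every finite family;*

*(c) $\Phi(q(g))/\|\Phi(q(g))\|=g+O(\varepsilon)$ for every $g\in S$.*

*Proof.* We take $\varepsilon_0$ small enough for each estimate below.

**Step 1: half-spaces.** For $u\in S$, let
$$W(u)=\{w\in S:\langle w,g\rangle\le\varepsilon\text{ for all }g\in B_u\}.$$
This set is nonempty by separation, since $\varepsilon>b$. The graph of $W$ is closed, since the inequality defining $B_u$ is strict.

By (1), $B_u$ contains the open cap of angular radius $\arcsin\gamma$ about $-u$. So every $w\in W(u)$ is within angle $\arccos\gamma+\arcsin\varepsilon$ of $u$, and
$$\langle w,u\rangle\ge\gamma/2.\tag{3}$$

Take $w\in W(u)$ and $w'\in W(-u)$, and put $J=\|w+w'\|$. We have $q(x)\perp u$ on the open set
$$L=\{x:\langle w,x\rangle>\varepsilon\|x\|,\ \langle w',x\rangle>\varepsilon\|x\|\}.$$
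Fix a countable dense subset of $S$. Call $u$ *generic* if it is orthogonal to no value of $q$ on that subset. Generic vectors are dense. For generic $u$ the set $L$ is empty, and testing $x=w+w'$ gives $J\le2\varepsilon$.

We claim that $J\le160\varepsilon/\gamma^2$ for every $u$. Suppose not, and put $\tau=\gamma J/8$, so that $20\varepsilon/\gamma<\tau\le1/4$. As $d\ge3$, there is a unit $n$ orthogonal to $w$ and $w'$. Consider the arc
$$\Lambda=\{\cos\theta\,(w+w')/J+\sin\theta\,n:\ \cos\theta\ge\gamma/2\}.$$
On it, $\langle w,g\rangle=\langle w',g\rangle\ge2\tau$. Hence all points within $\tau$ of $\Lambda$ lie in $L$.

Let $g,g'\in\Lambda$ with $\|g-g'\|\le\gamma\tau/4$, and put $x=g+\tau u$. Suppose $q(x)\ne q(g')$. These are distinct unit vectors orthogonal to $u$. So there are generic $u'$ arbitrarily near $u$ with
$$\langle u',q(x)\rangle<0<\langle u',q(g')\rangle.$$
Any $w''\in W(u')$ has $\langle w'',x\rangle\le2\varepsilon$. It also has $\langle w'',g'\rangle\ge-3\varepsilon$, because $-w''$ is within $2\varepsilon$ of $W(-u')$. Therefore
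$$5\varepsilon\ge\langle w'',x-g'\rangle\ge\tau\langle w'',u\rangle-\gamma\tau/4.$$
Letting $u'\to u$ and using (3) gives $5\varepsilon\ge\gamma\tau/4$, a contradiction.

Thus $q(g')=q(x)$ for all such $g'$, including $g'=g$. So $q$ is constant on $\Lambda$. But the two endpoints of $\Lambda$ sum to a vector of norm $\gamma$, and by (1) its inner product with this constant unit vector is at least $2\gamma$. This contradiction proves the claim.

It follows that $W(u)\cup-W(-u)$ has diameter $O(\varepsilon)$. Fix any selection $w(u)\in W(u)$. If $\langle u,q(g)\rangle\le0$, then $g\in B_{u'}$ for some $u'$ arbitrarily near $u$. Closedness of the graph, followed by the same argument for $-u$, gives
$$\pm\langle u,q(g)\rangle\le0\ \Longrightarrow\ \pm\langle w(u),g\rangle\le C\varepsilon.\tag{4}$$

**Step 2: an inverse that nearly preserves planes.** Let $\Gamma$ consist of the pairs $(g,z)\in S\times S$ with $z\in\operatorname{cone}q(U)$ for every neighborhood $U$ of $g$. It contains every pair $(g,q(g))$. By Lemma 1, its pairs satisfy $\langle g,z\rangle\ge\gamma$, and we can choose $\Psi:S\to S$ with $(\Psi(z),z)\in\Gamma$ for all $z$.

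If $(g,z)\in\Gamma$ and $z\perp u$, then $\langle u,q(\cdot)\rangle$ takes a nonpositive and a nonnegative value in every neighborhood of $g$. By (4),
$$(g,z)\in\Gamma,\ z\perp u\ \Longrightarrow\ \langle w(u),g\rangle=O(\varepsilon).\tag{5}$$
This has two consequences.

**(H)** *For every $e\in S$ there is $u\in S$ such that $\langle e,u\rangle\ge\gamma/2$ and $\langle e,\Psi(y)\rangle=O(\varepsilon)$ for all nonzero $y\perp u$.*

Indeed, apply Lemma 1 to $w(\cdot)$ with target $e$, obtaining $u$. For a small neighborhood $U$ of $u$, the closed graph and the diameter bound place $w(U)$ within $O(\varepsilon)$ of $w(u)$. Hence $e=w(u)+O(\varepsilon)$, and (5) applies.

**(P)** *Suppose $(g_i,z_i)\in\Gamma$ for $i=1,2,3$, the $z_i$ lie in a two-dimensional subspace, and $g_1,g_2$ are separated. Then $g_3=\alpha_1g_1+\alpha_2g_2+O(\varepsilon)$ with $\alpha_1,\alpha_2=O(1)$.*

Indeed, take a three-dimensional subspace $M$ containing the $g_i$, and a unit $u\in M$ orthogonal to the $z_i$. By (3), the projection of $w(u)$ onto $M$ has norm at least $\gamma/2$. By (5), all three $g_i$ are within $O(\varepsilon)$ of the plane in $M$ orthogonal to that projection. The projections of $g_1,g_2$ form a well-conditioned basis of this plane.

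**Step 3: parallelograms.** Put $r=\gamma^2/16$ and $r'=\gamma r/8$. We have $\|\Psi(z)-\Psi(-z)\|\ge2\gamma$, and $z$ is joined to $-z$ in $S$ by $O(1)$ steps of length at most $r'$. So we can choose $e,e'\in S$ with
$$\|e-e'\|\le r',\qquad\|\Psi(e)-\Psi(e')\|\ge c.\tag{6}$$

Take $u$ from (H) for this $e$, and let $Y=u^\perp$. The decomposition $V=\mathbb Re\oplus Y$ has projections of norm $O(1)$. Every unit vector within $r'$ of $e$ is a positive multiple of some $e+x$ with $x\in Y$ and $\|x\|\le r$.

For $x\in Y$ with $\|x\|\le\gamma/4$, we have $\langle e,\Psi(e+x)\rangle\ge\gamma\|e+x\|-\|x\|\ge\gamma/2$. On this ball define
$$\varphi(x)=\frac{\Psi(e+x)}{\langle e,\Psi(e+x)\rangle},\qquad\psi(x)=\varphi(x)-\varphi(0).$$
Then $1\le\|\varphi\|\le2/\gamma$ and $\langle e,\varphi\rangle=1$.

Let $x$ and $x+y$ be distinct points of the ball. By (H), $\Psi(e+x)$ and $\Psi(y)$ are separated. By (P),
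$$\varphi(x+y)=\alpha_1\varphi(x)+\alpha_2\Psi(y)+O(\varepsilon)$$
with bounded coefficients. Pairing with $e$ gives $\alpha_1=1+O(\varepsilon)$. Thus
$$\operatorname{dist}\big(\varphi(x+y)-\varphi(x),\ \mathbb R\Psi(y)\big)=O(\varepsilon).\tag{7}$$

For a parallelogram in the ball with nonzero sides $y,z$, put
$$\Delta(x;y,z)=\varphi(x+y+z)-\varphi(x+y)-\varphi(x+z)+\varphi(x).$$
By (7), this is within $O(\varepsilon)$ of both $\mathbb R\Psi(y)$ and $\mathbb R\Psi(z)$. If $|\langle\hat z,\Psi(y)\rangle|\le\gamma/2$, these directions are separated, because $\langle\hat z,\Psi(z)\rangle\ge\gamma$. In that case $\Delta=O(\varepsilon)$.

Now let $y,z\in Y$ be arbitrary nonzero vectors of norm at most $r$. Since $\dim Y\ge2$, there is a unit $n\in Y$ orthogonal to $\Psi(y)$. Both vectors $z_\pm=z/2\pm(2\|z\|/\gamma)n$ satisfy the preceding condition and have norm at most $3r/\gamma$. The identity $\Delta(0;y,z)=\Delta(0;y,z_+)+\Delta(z_+;y,z_-)$ involves only points of the ball. It gives
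$$\|\psi(y+z)-\psi(y)-\psi(z)\|\le\delta=O(\varepsilon)\qquad(\|y\|,\|z\|\le r).\tag{8}$$

Next fix a unit $y\in Y$, and set $k(t)=\psi(ty)-(t/r)\psi(ry)$. By (8), $2k(t)$ is within $\delta$ of $k(2t)$ for $0\le t\le r/2$. It is within $2\delta$ of $k(2t-r)$ for $r/2<t\le r$. Since $k$ is bounded, this forces $\sup_{[0,r]}\|k\|\le2\delta$. Also $\psi(-ry)=-\psi(ry)+O(\varepsilon)$ by (8).

For $y\in Y$ and $t\in\mathbb R$, define
$$\Phi(y)=\frac{\|y\|}{2r}\big(\psi(r\hat y)-\psi(-r\hat y)\big),\qquad\Phi(te+y)=t\varphi(0)+\Phi(y),$$
with $\Phi(0)=0$. This map is homogeneous and satisfies $\|\Phi(z)\|\le C\|z\|$. On the ball of radius $r$ in $Y$ it equals $\psi+O(\varepsilon)$.

Rescaling (8) now proves (b) for two summands. In particular, on any subspace of dimension at most three, $\Phi(z)$ is within $O(\varepsilon\|z\|)$ of the linear map that agrees with $\Phi$ on an orthonormal basis.

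**Step 4: nondegeneracy.** Normalization is $1$-Lipschitz outside the open unit ball. So (6) gives a unit $y_0\in Y$ with $\|\Phi(y_0)\|\ge c$.

By (7), $\Phi(y)$ is within $O(\varepsilon)$ of $\mathbb R\Psi(y)$ for each unit $y\in Y$. Hence
$$|\langle y,\Phi(y)\rangle|\ge\gamma\|\Phi(y)\|-O(\varepsilon).$$
Apply Lemma 2 to the linear approximation of $\Phi$ on a plane in $Y$ containing $y_0$ and $y$. This gives $\|\Phi(y)\|\ge c\|y\|$ throughout $Y$. Since $\langle e,\Phi(te+y)\rangle=t$, we have $\|\Phi(te+y)\|\ge\max(|t|,\,c\|y\|-C|t|)$. Therefore $\|\Phi(z)\|\ge c\|z\|$ on all of $V$.

**Step 5: all directions.** Let $E$ be any three-dimensional subspace containing $e$, and let $B$ be the linear approximation of $\Phi$ on $E$. Its singular values lie in $[c,C]$. For unit $z'\in E$ within $r'$ of $e$, Step 3 gives
$$\Psi(z')=Bz'/\|Bz'\|+O(\varepsilon).$$

Take $(g,z)\in\Gamma$ with $z\in E$. There are unit vectors $n_1,n_2\in E\cap z^\perp$, at angle $r'/4$, with $|\langle n_i,e\rangle|\le r'/4$. Each plane $\Pi_i=E\cap n_i^\perp$ contains $z$. It also contains two unit vectors that are $r'/2$ apart and within $r'$ of $e$, and their images under $\Psi$ are separated.

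By (P), $g$ is within $O(\varepsilon)$ of both $B\Pi_1$ and $B\Pi_2$. The planes $\Pi_i$ meet in $\mathbb Rz$ at angle $r'/4$, and $B$ is well conditioned. Hence
$$g=\pm Bz/\|Bz\|+O(\varepsilon).$$
This applies to every unit $z\in E$, and $\langle g,z\rangle\ge\gamma$. So $\langle z,Bz\rangle$ never vanishes on the unit sphere of $E$. It is positive at $e$, hence everywhere, and the sign above is $+$.

We have shown that $g=\Phi(z)/\|\Phi(z)\|+O(\varepsilon)$ for every $(g,z)\in\Gamma$. This proves (c) and, together with Step 4, (a).

Finally, take any $v\in S$, and let $u$ be given by (H) for $v$. Then $\langle v,\Phi(y)\rangle=O(\varepsilon\|y\|)$ for $y\perp u$. Decomposing $z$ along $\mathbb Rv\oplus u^\perp$ gives
$$\langle v,\Phi(z)\rangle=\frac{\langle u,z\rangle}{\langle u,v\rangle}\langle v,\Phi(v)\rangle+O(\varepsilon\|z\|).$$
The main term is linear in $z$, so it cancels in $\langle v,\Phi(\sum_iz_i)-\sum_i\Phi(z_i)\rangle$. As $v$ is arbitrary, (b) follows for any number of summands. ∎

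The next lemma is known in Banach space theory. Our proof combines the dyadic argument of Enflo et al. (1975) and Kalton and Peck (1979) with the Gaussian argument behind Maurey's (1974) extension theorem.

**Lemma 4.** *For the map $\Phi$ of Proposition 3, there is a linear $B$ with $\|\Phi(z)-Bz\|\le C\varepsilon\ln d$ for all $z\in S$.*

*Proof.* On $S$ we have $\|\Phi(z)-\Phi(z')\|=O(\|z-z'\|+\varepsilon)$. Apply a partition of unity at scale $\varepsilon$, take the odd part, and extend homogeneously. This changes $\Phi$ by $O(\varepsilon\|z\|)$, so we may assume it is continuous.

Let $B$ minimize $\max_{u,z\in S}\langle u,\Phi(z)-Bz\rangle$, and call the minimum $\mu$. Optimality and Carathéodory's theorem give $n\le d^2+1$ maximizing pairs $(u_i,z_i)$ and probabilities $p_i$ with $\sum_ip_iu_iz_i^\top=0$. Thus $\mu=\sum_ip_i\langle u_i,\Phi(z_i)\rangle$.

For independent standard Gaussians $\xi_i$, put
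$$U=\sum_i\sqrt{p_i}\,\xi_iu_i,\qquad G_i=\sqrt{p_i}\,\xi_iz_i,\qquad G=\sum_iG_i.$$
The jointly Gaussian vectors $U$ and $G$ are uncorrelated, hence independent. Therefore
$$\mu=\mathbb E\Big\langle U,\sum_i\Phi(G_i)-\Phi(G)\Big\rangle,\qquad\mathbb E\|U\|^2=1.$$

Write $G_I=\sum_{i\in I}G_i$. Along a binary tree of depth $\lceil\log_2n\rceil$, the difference above telescopes into terms $\Phi(G_I)+\Phi(G_{I'})-\Phi(G_{I\cup I'})$. The terms at one level are independent, and they have mean zero because $\Phi$ is odd. By (b), each has second moment at most $C\varepsilon^2\sum_{i\in I\cup I'}p_i$. So each level has $L^2$ norm $O(\varepsilon)$, and Cauchy–Schwarz gives $\mu=O(\varepsilon\ln d)$. ∎

## Appendix B. Convergence and Divergence Results

**Lemma 5.** *Let $|X_t|\le M$, and let $\mu_t$ be the conditional mean of $X_t$ given the past. Suppose $\sum_{t<n}\mu_t\ge2\kappa n$ for all $n$, where $\kappa>0$. Put $Z=\sup_{n\ge0}(\kappa n-\sum_{t<n}X_t)$. Then for $z\ge0$,*
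$$\Pr(Z>z)\le e^{-\kappa(z+\kappa/2)/M^2}.$$
*Moreover, $\sum_{t<T}\eta_tX_t\ge\kappa\sum_{t<T}\eta_t-\eta_0Z$ for all nonincreasing $\eta_t\ge0$.*

*Proof.* Let $\lambda=\kappa/M^2$. By Hoeffding's lemma,
$$\exp\Big(\lambda\sum_{t<n}(\mu_t-X_t)-\lambda\kappa n/2\Big)$$
is a supermartingale. If $Z>z$, it exceeds $e^{\lambda(z+\kappa/2)}$ at some $n\ge1$. Ville's maximal inequality gives the first claim, and summation by parts gives the second. ∎

**Proof of Theorem 1.** Since $\rho<b$, some $\operatorname{conv}B_u$ contains a polytope that contains the ball of radius $\rho$. So finitely many $g_j\in B_u$ have that ball in their convex hull. The objective $\mathcal R[f]=\max_j\langle g_j,f\rangle$ satisfies
$$\|f\|\ge\mathcal R[f]\ge\rho\|f\|\ge\rho\langle u,f\rangle.$$
Apply Lemma 5 with $X_t=-\langle u,P(\nabla_t)\rangle$ and $2\kappa=\min_j(-\langle u,Q(g_j)\rangle)>0$. As $\langle u,f_T-f_0\rangle=\sum_{t<T}\eta_tX_t$, this gives (2). For a deterministic rule $X_t=\mu_t$, so $Z=0$. ∎

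**Proof of Theorem 2.** Let $C_1\ge1/\varepsilon_0$ be a large constant, and suppose $\rho>C_1b$. Apply Proposition 3 with $\varepsilon=\rho/C_1$.

Consider vectors $g_i$ in the unit ball whose convex hull is at distance at least $\rho/2$ from $0$. Let $v=\sum_ip_iQ(g_i)$ be a convex combination of their mean steps. By (a) and (c), $\Phi(Q(g_i))=\lambda_ig_i+O(\varepsilon)$ with $\lambda_i\in[c,C]$. By (b),
$$\Phi(v)=\lambda\bar g+O(\varepsilon)\qquad\text{for some }\lambda\in[c,C],\ \bar g\in\operatorname{conv}\{g_i\}.$$
For large $C_1$, property (a) gives first $\|v\|\ge c\rho$, and then
$$\langle\bar g,v\rangle\ge c\|v\|^2-C\varepsilon\|v\|\ge c_1\rho^2,\tag{9}$$
where $c_1>0$ depends only on $\gamma$.

We now pass to small steps by the usual limiting argument (Benaïm et al., 2005). Fix $\tau>(\mathcal R[f_0]-\min\mathcal R)/(c_1\rho^2)$. By Doob's inequality, the noise $\eta\sum_{t<n}(P(m_t)-Q(m_t))$ tends to zero in probability as $\eta\to0$, uniformly over $n\le\tau/\eta+1$.

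Suppose the rule fails. Then there are $\delta>0$ and a sequence of sample paths along which $\eta\to0$, the noise vanishes uniformly, and the optimality gap always exceeds $\delta$. Place $f_t$ at time $\eta t$ and interpolate linearly. These paths are $2$-Lipschitz, so a subsequence converges uniformly on $[0,\tau]$. The limit $x$ has gap at least $\delta$.

For almost every $s\in(0,\tau)$, both $x$ and $\mathcal R\circ x$ are differentiable at $s$. For each $g\in\partial\mathcal R[x(s)]$, the function $\mathcal R[x(\cdot)]-\langle g,x(\cdot)\rangle$ is minimized at $s$. Hence
$$(\mathcal R\circ x)'(s)=\langle g,x'(s)\rangle\qquad\text{for every }g\in\partial\mathcal R[x(s)].\tag{10}$$

Consider the steps with $\eta t\in[s,s+h]$, and let first $\eta\to0$ and then $h\to0$. The average of $Q(m_t)$ over these steps tends to $-x'(s)$. Up to a vanishing error, each $m_t$ is a convex combination of subgradients taken at times in $[s-h,s+h]$. By upper semicontinuity, the $m_t$ therefore approach the convex set $\partial\mathcal R[x(s)]$ uniformly. That set is at distance at least $\rho$ from $0$.

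So (9) applies, and in the limit some $g\in\partial\mathcal R[x(s)]$ has $\langle g,x'(s)\rangle\le-c_1\rho^2$. Integrating (10) gives $\mathcal R[x(\tau)]<\min\mathcal R$, which is impossible. Thus the rule succeeds, and $\rho^*\le C_1b$.

For the other inequality, take $0<\rho<b$ and start at $f_0=u$ in Theorem 1. The objective is $\rho$-sharp. For every step size, its gap stays at least $\rho$ with probability at least $p$. Hence $\rho^*\ge b$. ∎

**Proof of Theorem 3.** *Upper bound.* Since $b\le1$, we may assume $\nu<\gamma/2$. Take $A$ whose deviation in Definition 3 is at most $\nu'\in(\nu,\gamma/2)$. Then $\langle g,Ag\rangle\ge(\gamma/2)\|Ag\|$ on $S$. By Lemma 2, the condition number of $A$ is at most $16/\gamma^2$.

For $u\in S$, put $w=A^\top u/\|A^\top u\|$. Every $g\in B_u$ has $\langle u,Ag\rangle\le\nu'\|Ag\|$, and so $\langle w,g\rangle\le16\nu'/\gamma^2$. Thus $b\le16\nu/\gamma^2$.

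*Lower bound.* Since $\nu\le2$, we may assume that $b\ln d$ is below a small constant. Take $\varepsilon$ slightly larger than $b$. By (a), the map $B$ of Lemma 4 has singular values in $[c,C]$. By (c),
$$g=\frac{Bq(g)}{\|Bq(g)\|}+O(\varepsilon\ln d)\qquad(g\in S).$$
Applying $B^{-1}$ and normalizing gives $\nu\le C\varepsilon\ln d$. Let $\varepsilon\downarrow b$. The bounds on $\rho^*$ then follow from Theorem 2.

*Exact linearity.* If $\nu=0$, normalize a minimizing sequence of matrices to have norm one. Their condition numbers are eventually bounded, so a limit point is invertible and the rule is linear up to scale. Every other rule therefore has $b>0$, and fails by Theorem 1.

Conversely, a rule that is linear up to scale has $b=0$. Let $\mathcal R$ be Lipschitz and convex with bounded sublevel sets. By convexity, $\max(\mathcal R,\min\mathcal R+\delta/2)$ is sharp after scaling. It has the same subgradients as $\mathcal R$ wherever the gap exceeds $\delta/2$, so Theorem 2 gives success on $\mathcal R$. ∎

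**Proof of Theorem 4.** (a) We may assume $b<\varepsilon_0$. Take $b<\varepsilon\le\varepsilon_0$, and put $g=\Phi(z_0)/\|\Phi(z_0)\|$. By Proposition 3, $\Phi(q(g))=t\Phi(z_0)+O(\varepsilon)$ for some $t\in[c,C]$. Properties (b) and (a) give $\|q(g)-tz_0\|=O(\varepsilon)$. Both $q(g)$ and $z_0$ are unit vectors, so $\theta\le\|q(g)-z_0\|=O(\varepsilon)$. Let $\varepsilon\downarrow b$ and use $\rho^*\ge b$.

(b) For $g\in S$, Jensen's inequality gives
$$\langle g,P(g)\rangle=\sum_ig_i^2|g_i|^s\ge\exp\Big(\frac s2\sum_ig_i^2\ln g_i^2\Big)\ge d^{-s/2}=\gamma^2.$$
So $\|g-P(g)\|^2\le\sum_ig_i^2(1-|g_i|^s)\le1-\gamma^2$, and the rule has edge $\gamma$.

For $0<y\le x\le1$, we have $xy(x^s-y^s)\le sxy\ln(x/y)\le sx^2/2$. Summing over coordinates gives
$$|\langle u,P(g)\rangle-\langle P(u),g\rangle|\le s\qquad(u,g\in S).$$
Hence $\langle P(u),g\rangle\le s$ on $B_u$. Since $\|P(u)\|\ge\gamma^2$, we get $b\le s/\gamma^2$, and Theorem 2 gives $\rho^*\le C/\ln d$.

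Now suppose $A$ has deviation $\delta<1$. Then each $Ag$ lies in the convex cone generated by the unit vectors within $\delta$ of $q(g)$. The rule commutes with signed permutations, so every conjugate of $A$ by such a matrix has the same property. So does their average, $(\operatorname{tr}A/d)I$. The trace is positive, because $q$ fixes the coordinate vectors. Thus $\|g-q(g)\|\le\delta$ on $S$.

Take $g$ proportional to $e_1+v$, where $e_1$ is the first coordinate vector and $v=(0,1,\dots,1)/\sqrt{d-1}$. Then $q(g)$ is proportional to $e_1+(d-1)^{-s/2}v$, and $(d-1)^{-s/2}\le d^{-s/4}=\gamma$. The angle between $g$ and $q(g)$ is at least $\pi/4-\arctan\gamma$. Hence $\nu\ge c$. ∎

## Appendix C. Momentum Results

**Proof of Theorem 5.** Extend $q|_D$ to $S$ by choosing, at each remaining point, a limit value of $q$ along $D$. The extension satisfies (1) and is not linear up to scale. By Theorem 3 and its proof, its uphill radius is positive.

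So for some $u$, finitely many points of its set $B_u$ have $0$ in the interior of their convex hull. Approximating them along $D$ gives $g_1,\dots,g_k\in D$ with $\langle u,Q(g_j)\rangle<0$, whose convex hull contains a ball of radius $\rho>0$ about $0$. For $\beta=0$ the proof of Theorem 1 now applies, so assume $\beta>0$.

Let $a=1$ for Algorithm 1 and $a=0$ for its normalized version. Put
$$X_t=-\langle u,P(m_t)\rangle\,\|m_t\|^{a-1},$$
with $X_t=0$ if $m_t=0$, and let $\mu_t$ be its conditional mean. By continuity and homogeneity, there are $\delta,\kappa_0>0$ with the following property. If $m_t=\sum_iw_ig_i$ with $0\le w_i<\delta w_j$ for all $i\ne j$, then $\mu_t\ge\kappa_0w_j^a$. Fix an integer $r\ge1$ with $\beta^r<\delta(1-\beta)$.

For integers $0=L_1<\dots<L_k$ chosen below, set
$$\mathcal R[f]=\max_j\beta^{-L_j}\langle g_j,f\rangle\ \ge\ \rho\|f\|.$$
Let $\ell_j(t)=L_j-(t-t')$, where $t'\le t$ is the last time piece $j$ supplied the gradient. Put $\ell_j(t)=-\infty$ if there is no such time. Then
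$$m_t=\sum_jw_jg_j,\qquad(1-\beta)\beta^{-\ell_j(t)}\le w_j\le\beta^{-\ell_j(t)}.$$
Let $\ell(t)=\max_j\ell_j(t)\in[0,L_k]$ and $\sigma_t=\beta^{-a\ell(t)}\ge1$. We always have $|X_t|\le2k\sigma_t$.

Call $t$ *clear* if only one index has $\ell_j(t)>\ell(t)-r$. At a clear time, $\mu_t\ge\kappa_1\sigma_t$, where $\kappa_1=\kappa_0(1-\beta)^a$. At any other time, two indices $i<j$ exceed $\ell(t)-r$. Since $\ell_i(t)\le L_{j-1}$,
$$-r<\ell_j(t)\le\ell(t)<L_{j-1}+r.$$
Say that such a time has *type $j$*.

Fix $j$ and a horizon $n$. Divide the times before $n$, from the first use of piece $j$ onward, into runs that start at each use of that piece. Within a run, $\ell_j$ starts at $L_j$ and falls by one per step. So a run has at most $L_{j-1}+2r$ times of type $j$.

If it has any, it also has at least $L_j-L_{j-1}-r$ earlier times with $\ell_j\ge L_{j-1}+r$. At each of these, $\sigma$ is at least as large as at any time of type $j$. Therefore
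$$\sum_{t<n,\ \text{type }j}\sigma_t\ \le\ \frac{L_{j-1}+2r}{L_j-L_{j-1}-r}\sum_{t<n}\sigma_t.$$

Choose $L_2,\dots,L_k$ in turn so that each ratio is positive and at most $\kappa_1/(2k(\kappa_1+2k))$. Then, whatever sequence of pieces occurs,
$$\sum_{t<n}\mu_t\ \ge\ \kappa_1\sum_{t<n}\sigma_t-(\kappa_1+2k)\sum_{t<n,\ \text{not clear}}\sigma_t\ \ge\ \frac{\kappa_1n}{2}.$$
The $X_t$ are uniformly bounded, so Lemma 5 gives (2). ∎

**Proof of Corollary 6.** By equivalence of norms, small positive multiples of $\|g\|_*h(g)$ and $\|g\|h(g)$ are projection rules with a positive edge. Algorithm 1 with the first, and the normalized algorithm with the second, are the two versions of steepest descent.

Both rules are continuous wherever $\|\cdot\|_*$ is differentiable. This holds almost everywhere, and there $h(g)=\nabla\|g\|_*$. By Theorem 5, it suffices to show that the norm is Euclidean if this gradient is always a positive multiple of $Ag$ for an invertible $A$.

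In that case (1) and continuity give $\langle g,Ag\rangle>0$ for $g\ne0$. Euler's identity gives
$$\nabla\ln\|g\|_*=\frac{Ag}{\langle g,Ag\rangle}$$
almost everywhere. The right side is continuous and $\ln\|g\|_*$ is locally Lipschitz, so the identity holds for all $g\ne0$.

Let $\Omega=(A-A^\top)/2$. The function $\ln\|g\|_*-\frac12\ln\langle g,Ag\rangle$ has gradient $\Omega g/\langle g,Ag\rangle$. For orthonormal $x,y$, integrating around the circle $g=x\cos\theta+y\sin\theta$ gives
$$0=\langle\Omega x,y\rangle\int_0^{2\pi}\frac{d\theta}{\langle g,Ag\rangle}.$$
Hence $\Omega=0$, and $\|g\|_*^2$ is a constant multiple of $\langle g,Ag\rangle$. The dual norm, and therefore the norm itself, comes from an inner product. ∎
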